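# EXACT DETECTION LIMITS FOR PEAK ALTERNATIVES TO SINGLE-INDEX MODELS IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

This paper determines how high peaks must be before a check of the single-index model can detect them. We work in fixed dimension $p\ge2$, with Gaussian errors of known variance, a design density with known upper and lower bounds, and regression and link functions in known Hölder classes. Lack of fit is the uniform distance from all single-index functions on a ball inside the design region. A minimax lower bound is proved and shown to be attained, including the constant. The boundary has the same form as for a simple hypothesis, except that the factor $p$ counting the locations of a peak is replaced by a smaller effective dimension. This equals $p-\frac12$ for Lipschitz or smoother regression functions. In general it is the larger of two explicit numbers, which come from a dipole and from one high peak among many shallow dents. The second number is strictly larger for some orders of smoothness if and only if $p\ge5$.

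**1. Introduction.** Let $Y$ be a response and $X$ a vector of $p$ covariates, with regression function $m$. The single-index model asserts that $m(x)=\Phi(\beta^Tx)$ for an unknown direction $\beta$ and an unknown link $\Phi$. Checks of this assertion were proposed by Fan and Li [10], Aït-Sahalia, Bickel and Stoker [1], Xia, Li, Tong and Zhang [20], Stute and Zhu [18], Escanciano and Song [9] and Maistre and Patilea [15]. Their power is mostly studied along prescribed sequences of alternatives.

Stute and Zhu [18] also raised the question of peak alternatives, in which the model fails only near a few unknown points. They argued that a test with trigonometric weights detects peaks whose integral is of order $n^{-1/2}$. We ask how much smaller a departure can be before every test fails.

For the simple hypothesis $m=0$ the answer is known. Lepski and Tsybakov [14] found the exact separation constant in the uniform norm over Hölder classes. Dümbgen and Spokoiny [8] attained it with a multiscale test, and Datta and Sen [5] treated $p$ variables. For smoothness $q$ the critical height is

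$$
(1.1)\qquad C_0\Big(\frac{p\ln n}{n}\Big)^{q/(2q+p)},
$$

where $C_0$ comes from the shape of an extremal peak and the factor $p\ln n$ from the number of its possible locations. For single-index hypotheses, Comminges and Dalalyan [4] studied minimax testing in $L^2$ with a given direction. Serdyukova [17] studied the cost of unknown directions in pointwise estimation. We know of no exact uniform-norm boundary for testing the single-index model.

We obtain this boundary for Gaussian errors, under the conditions of Section 2. The rate is that of (1.1), but the constant is not. A function is far from the model only if, for every direction, it takes two very different values on one hyperplane orthogonal to that direction. The hardest alternatives are therefore configurations of peaks and dents whose projections collide in a whole range of directions. We find the hardest configurations and show that the factor $p$ in (1.1) must be replaced by an explicit number $d^*\le p-\frac12$.

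Section 2 states the results and compares them with earlier work. Section 3 describes the least favorable configurations informally and gives some values of $d^*$. All proofs are in Section 4.

**2. Main theorems.** Fix $p\ge2$. Let $D$ be the closed unit ball of $\mathbb R^p$ and $Q=[-2,2]^p$. For $q=k+\gamma$, with $k\ge0$ an integer and $0<\gamma\le1$, put

$$
[m]_q=\sup_{x\ne y}\frac{\|\nabla^km(x)-\nabla^km(y)\|}{|x-y|^\gamma},
$$

where $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the associated norm of a multilinear form. Lack of fit is measured by

$$
\Delta(m)=\inf_{|\theta|=1}\ \inf_{\Psi}\ \sup_{x\in D}|m(x)-\Psi(\theta^Tx)|,
$$

where $\Psi$ runs through all real functions. Thus a departure counts only if no single-index function can absorb it. The best $\Psi$ is the midrange of $m$ on each section of $D$, so for continuous $m$

$$
(2.1)\qquad 2\Delta(m)=\inf_{|\theta|=1}\max\{m(x)-m(y):x,y\in D,\ \theta^T(x-y)=0\}.
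$$

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$, subject to the following conditions. The constants in them are fixed, positive and known.

A. (i) $Y=m(X)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$.
(ii) On $Q$ the vector $X$ has an unknown density $f$ with $f_0\le f\le f_1$, where $f_0\le4^{-p}$.

B. The null class $\mathcal N$ consists of the functions $\Phi(\beta^Tx)$ with $|\beta|=1$ and $\|\Phi\|_\infty+[\Phi]_\lambda\le L_0$ on $[-2\sqrt p,2\sqrt p]$.

C. The alternative class $\mathcal A(\rho)$ consists of the functions with $[m]_q\le L$ on $Q$ and $\Delta(m)\ge\rho$. We assume $0<q\le\lambda$.

Put $\tau=q/(2q+p)$ and

$$
\mathcal E=\inf\Big\{\int\varphi^2:\ \varphi\text{ has compact support in }\mathbb R^p,\ \varphi(0)=1,\ [\varphi]_q\le1\Big\}.
$$

For $q\le1$ the infimum is attained by $(1-|x|^q)_+$, since every competitor dominates this function. For $d>0$ define

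$$
(2.2)\qquad \rho_n(d)=L^{p/(2q+p)}\left(\frac{2d\,\sigma^2\ln n}{(2q+p)\,\mathcal Ef_0\,n}\right)^{\tau}.
$$

The boundary of [5, 14] for a simple hypothesis, in white noise of variance $\sigma^2/(nf_0)$, has the form $\rho_n(p)$.

To define the effective dimension, write $\bar\lambda=\min(\lambda,1)$ and

$$
\omega=\min(1,q/\bar\lambda),\qquad w=\sqrt{p-\omega}-\sqrt{1-\omega},\qquad M(u,v)=\Big(\frac{u^\tau+v^\tau}{2}\Big)^{1/\tau}.
$$

Then set

$$
(2.3)\qquad d_1=\frac{p+(p-1)\omega}{2},\qquad d_2=M(p,w^2),\qquad d^*=\max(d_1,d_2).
$$

THEOREM 2.1. *Assume* A–C *with $f=f_0$ on $Q$, and let $0<d<d^*$. There is an $m_0\in\mathcal N$, which is linear if $\lambda\ge1$, such that every sequence of tests $t_n$ satisfies*

$$
\limsup_{n\to\infty}\Big\{\inf_{m\in\mathcal A(\rho_n(d))}\mathbb E_mt_n-\mathbb E_{m_0}t_n\Big\}\le0 .
$$

In other words, at such distances no test has worst-case power asymptotically above its level. The next result shows that $d^*$ cannot be increased.

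THEOREM 2.2. *Assume* A–C *and let $d>d^*$. There are randomized tests $t_n$, depending only on $p$, $d$ and the constants in* A–C, *such that, uniformly in $f$,*

$$
\sup_{m\in\mathcal N}\mathbb E_mt_n\to0\qquad\text{and}\qquad\inf_{m\in\mathcal A(\rho_n(d))}\mathbb E_mt_n\to1 .
$$

COROLLARY 2.3. *The effective dimension in the boundary $\rho_n(d^*)$ has the following properties.*

(i) *If $q\ge1$ or $\lambda=q$, then $d^*=d_1=p-\frac12$. Otherwise $d^*<p-\frac12$.*

(ii) *If $p\le4$, then $d^*=d_1$.*

(iii) *If $p\ge5$ and $\lambda\ge1$, then $d^*=d_2>d_1$ for all sufficiently small $q$, and $d^*\to p-\sqrt p$ as $q\to0$.*

REMARK 2.4. As in [18], smoothness of the link is a regularity condition under which the level is guaranteed. The twice differentiable links of that paper correspond to $\lambda=2$. When $\lambda>q$, single-index functions with a rougher link belong to neither hypothesis. To keep the level for links as rough as the alternatives, take $\lambda=q$.

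REMARK 2.5. Suppose $\beta$ is known and $\Delta$ is computed for that direction only. Then the effective dimension is $p-\frac12$ for all $q\le\lambda$. The lower bound is the dipole construction of Section 4 with $\omega$ replaced by 1. The upper bound is given by the test (4.7), with the fit restricted to the known direction. All values below $p-\frac12$ are thus due to the index being unspecified.

DISCUSSION 2.6. A peak of height $\rho$ in our class may have width of order $\rho^{1/q}$. Its integral reaches the order $n^{-1/2}$ considered in [18] only when $\rho$ is of order $n^{-q/(2q+2p)}$, which exceeds (2.2) by a power of $n$. Theorem 2.2 closes this gap, and Theorem 2.1 shows that no choice of weights, bandwidth or index estimator can go further.

The comparison has limits. The tests of [18] allow heteroscedastic, non-Gaussian errors and are aimed mainly at fixed directions at distance $n^{-1/2}$. Our lower bound carries over to any larger model, but our upper bound is proved only under A–C. Our tests serve to establish sharpness, and we make no claim about their behavior in small samples.

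Several tools are borrowed. Extremal kernels come from optimal recovery; see Donoho [6] and [8, 14]. The quantity $w$ is the sparse-mixture threshold of Ingster [12] and Donoho and Jin [7]. Scans have been combined with sparse-mixture tests by Chan and Walther [3] and Kou and Walther [13], for signals whose structure is prescribed. Here the structure has to be deduced from (2.1). The new steps are the two configurations in the proof of Theorem 2.1, and Lemmas 4.5 and 4.6, which show that no other configuration is harder.

**3. Least favorable peaks and numerical values.** This section is informal and is not used in the proofs. Let $a$ be the width of a peak of critical height $\rho$. Add peaks and dents to a single-index function that is as steep as its class allows. Every direction at an angle much larger than $a^\omega$ from $\beta$ already fits badly. The peaks and dents only have to spoil the remaining directions, and there are two economical ways to do so.

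A *dipole* consists of a peak and a dent of equal size on one level set. They stay aligned for all remaining directions if their distance is less than $a^{1-\omega}$. The peak then has about $a^{-p}$ possible positions and the dent about $a^{-(p-1)\omega}$. Sharing the total exponent between the two gives $d_1$.

A *star* consists of one peak and about $a^{-(1-\omega)}$ dents, scattered over a slab of thickness $a^\omega$. For each remaining direction some dent is aligned with the peak. The peak can be as high as an isolated undetectable peak, namely $\rho_n(p)$. The dents form a sparse mixture among $a^{-(p-\omega)}$ positions and can have depth $\rho_n(w^2)$. The average of height and depth is $\rho_n(d_2)$.

TABLE 1. *Values of $d^*$ for $\lambda\ge1$. A dagger marks $d_2>d_1$.*

| | $q=1/4$ | $q=1/2$ | $q=3/4$ | $q\ge1$ |
|---|---|---|---|---|
| $p=2$ | 1.125 | 1.250 | 1.375 | 1.5 |
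| $p=4$ | 2.375 | 2.750 | 3.125 | 3.5 |
| $p=7$ | 4.596† | 5.000 | 5.750 | 6.5 |
| $p=10$ | 7.145† | 7.525† | 8.375 | 9.5 |

**4. Proofs.** Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $m$ or $f$. We write $x=(x_1,x')$ with $x'\in\mathbb R^{p-1}$. Put

$$
\ell=\frac{\ln n}{2q+p},\qquad a_u=(\rho_n(u)/L)^{1/q},\qquad a=a_1 .
$$

By (2.2),

$$
(4.1)\qquad \rho_n(u)=u^\tau La^q,\qquad nf_0\,\rho_n(u)^2a_u^p\,\mathcal E=2u\sigma^2\ell,\qquad e^{-\ell}\le a\le\ell e^{-\ell}.
$$

Taylor's formula and the equivalence of norms on polynomials give, on any unit ball,

$$
(4.2)\qquad \max_{i\le k}\|\nabla^i\psi\|_\infty\le C(\|\psi\|_2+[\psi]_q).
$$

In particular $\mathcal E>0$. The same inequality for links shows that $[m]_q$ and $[m]_{\bar\lambda}$ are bounded on $Q$, uniformly over $m\in\mathcal N$.

We begin with the corollary, which only concerns formula (2.3).

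PROOF OF COROLLARY 2.3. We have $\omega=1$ exactly when $q\ge1$ or $\lambda=q$. Also $d_2\le(p+w^2)/2$ and $w^2\le p-1$, with equality in the latter only for $\omega=1$. This proves (i). For $\lambda\ge1$ and $q\to0$ we get $d_1\to p/2$ and $d_2\to p-\sqrt p$, which proves (iii).

For (ii), if $\omega\ge(p-1)/(p+3)$, then $w^2\le(p-1)\omega$, so $d_2\le d_1$. For smaller $\omega$ we have $\tau\le\omega/p$ and

$$
0<\frac{\partial\ln w}{\partial\omega}=\frac1{2\sqrt{(1-\omega)(p-\omega)}}\le\frac{p+3}{4p+4}.
$$

With $\vartheta=\ln(\sqrt p/w)\le-\ln(1-p^{-1/2})$, it follows that

$$
d_2=\sqrt p\,w\,(\cosh\tau\vartheta)^{1/\tau}\le\sqrt p\,w\,e^{\tau\vartheta^2/2}\le(p-\sqrt p)e^{c_p\omega},\qquad c_p=\frac{p+3}{4p+4}+\frac{\ln^2(1-p^{-1/2})}{2p}.
$$

Here $c_2<0.8$ and $c_3,c_4<0.5$. For $p=2$ we have $\omega<1/5$, so $d_2<1\le d_1$. For $p=3,4$ we get $d_2\le\frac p2e^{\omega/2}\le\frac p2(1+\frac23\omega)\le d_1$. □

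We now prepare the lower bound. Let $d<d^*$. Choose $u,v>0$ with $M(u,v)>d$ such that

$$
u=v<d_1\quad\text{if }d^*=d_1,\qquad\qquad u<p,\ \ v<w^2\quad\text{if }d^*>d_1 .
$$

Let $\eta>0$ be small. By slightly dilating a near minimizer, choose a compactly supported $\varphi$ with $\varphi(0)=1$, $[\varphi]_q<1$ and $\int\varphi^2<(1+\eta)\mathcal E$. Put

$$
g_{u,x}=\rho_n(u)\,\varphi\big((\cdot-x)/a_u\big).
$$

A *configuration* is a sum $s$ of peaks $g_{u,x}$ and dents $-g_{v,y}$ whose centers lie in $\frac12D$ at mutual distances at least $Ja$. For a large constant $J$ the supports are disjoint and $[s]_q\le L[\varphi]_q$. Indeed, each term satisfies this bound, while $\|\nabla^ks\|\le Ca^\gamma$ and different supports are at least $(J-C)a$ apart. Finally, let

$$
m_0(x)=c_0\operatorname{sgn}(x_1)|x_1|^{\bar\lambda},
$$

with $c_0>0$ so small that $m_0\in\mathcal N$ and $[m_0]_q\le L(1-[\varphi]_q)$ on $Q$.

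LEMMA 4.1. *Suppose that for every $b\in\mathbb R^{p-1}$ with $|b|\le\ell a^\omega$ the configuration $s$ has a peak at some $x$ and a dent at some $y$ such that, uniformly in $b$,*

$$
(4.3)\qquad |x-y|=o(1),\qquad x_1-y_1+b^T(x'-y')=o(a).
$$

*Then $m=m_0+s$ belongs to $\mathcal A(\rho_n(d))$ for large $n$.*

PROOF. By construction $[m]_q\le L$. We check (2.1) for each unit vector $\theta$.

Suppose $|\theta'|\ge C_1a^{q/\bar\lambda}$. Take a unit vector $z\perp\theta$ with $z_1=|\theta'|$. Then $m(z)-m(-z)=2c_0|\theta'|^{\bar\lambda}\ge2\rho_n(d)$ if the constant $C_1$ is large.

Otherwise $\theta$ is proportional to $(1,b)$ with $|b|\le2C_1a^{q/\bar\lambda}\le\ell a^\omega$. Take $x,y$ from (4.3). Change $y_1$ by $o(a)$ to get a point $\tilde y$ with $\theta^T(x-\tilde y)=0$. Then

$$
|m_0(x)-m_0(\tilde y)|\le2c_0(|b|\,|x'-y'|)^{\bar\lambda}=o(a^q).
$$

Since $\varphi$ is continuous, $m(x)-m(\tilde y)=(u^\tau+v^\tau+o(1))La^q\ge2\rho_n(d)$. □

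PROOF OF THEOREM 2.1. We construct a prior on configurations under which (4.3) holds with probability tending to one. It then suffices to show that the likelihood ratio of the mixture with respect to $m_0$ tends to one in $L^1$.

Each prior uses at most $n^C$ centers. The sum $\sigma^{-2}\sum_ig_{u,x}^2(X_i)$ has terms of size $O(a^{2q})$ and, by (4.1), mean $2u\ell\int\varphi^2/\mathcal E$. By Bernstein's inequality, with probability tending to one it is at most $2(1+\eta)u\ell$ for all centers, and likewise for $v$. We condition on such a design.

The likelihood ratio of a configuration is the product of the ratios $\Lambda_x$ of its peaks and $\Lambda_y'$ of its dents. Under $m_0$, ratios belonging to disjoint supports are independent with mean one. For $1<t\le2$,

$$
(4.4)\qquad \mathbb E\Lambda_x^t\le e^{t(t-1)(1+\eta)u\ell},\qquad \mathbb E(\Lambda_y')^t\le e^{t(t-1)(1+\eta)v\ell}.
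$$

The inequality of von Bahr and Esseen [19] states that $\mathbb E|\sum V_i|^t\le2\sum\mathbb E|V_i|^t$ for independent centered variables. Hence the average $\bar V$ of $N$ independent nonnegative variables, with mean one and $t$th moments at most $A$, satisfies

$$
(4.5)\qquad \mathbb E|\bar V-1|^t\le4N^{1-t}A .
$$

Let $\Gamma=Ja\mathbb Z^p\cap[-\frac1{4p},\frac1{4p}]^p$.

*Dipoles, for $d^*=d_1$.* Within the layers $\{x_1=\text{const}\}$ of $\Gamma$, choose $N_0$ disjoint blocks of diameter $O(a^{1-\omega+\eta})$, each containing $2N_1$ points, where

$$
N_1\asymp a^{-(p-1)(\omega-\eta)},\qquad N_0N_1\asymp a^{-p}.
$$

Split each block into two halves. Choose uniformly a block, a peak in its first half and a dent in its second half. Then $x_1=y_1$ and $|b^T(x'-y')|\le C\ell a^{1+\eta}$, so (4.3) holds.

The likelihood ratio $\Lambda$ of the mixture is an average over the blocks. Each term is a product of two independent averages of length $N_1$. Applying (4.5) within the halves and then across the blocks gives

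$$
\mathbb E|\Lambda-1|^t\le C\Big\{\frac1{N_0}+\frac{e^{2t(1+\eta)u\ell}}{N_0N_1^2}\Big\}^{t-1}.
$$

Here $N_0\to\infty$ and $N_0N_1^2=\exp\{(2d_1-(p-1)\eta+o(1))\ell\}$. As $u<d_1$, the bound tends to zero when $\eta$ and $t-1$ are small.

*Stars, for $d^*>d_1$.* By Corollary 2.3, now $\omega<1$ and $p\ge5$. Choose the peak $x$ uniformly from $\Gamma$. The candidates for dents are the points

$$
y=x+Ja\,(j_1+j_2/\ell,\ j_2,\dots,j_p),\qquad j\in\mathbb Z^p\setminus\{0\},
$$

with $|y_1-x_1|\le a^\omega$ and $|y_i-x_i|\le a^\eta$ for $i\ge2$. Together with $x$ they are $Ja$-separated. Their number is $N\asymp a^{-(p-\omega)+(p-1)\eta}$. Make each candidate a dent, independently, with probability $\pi=a^{p-1-p\eta}$.

To verify (4.3), fix $|b|\le\ell a^\omega$ and note that

$$
\frac{y_1-x_1+b^T(y'-x')}{Ja}=j_1+j_2/\ell+b^Tj' .
$$

Raising $j_2$ by one raises the right side by an amount between $1/(2\ell)$ and $2/\ell$. So among any $\lceil3\ell\rceil$ consecutive values of $j_2$ there is one for which a suitable $j_1$ makes it at most $2/\ell$ in absolute value. The resulting point has $|y_1-x_1|\le C\ell a^{\omega+\eta}+o(a)\le a^\omega$.

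Thus at least $ca^{-(p-1)(1-\eta)}/\ell$ candidates satisfy (4.3). The probability that none is chosen is at most $\exp(-ca^{-\eta}/\ell)$. Take a union bound over an $a$-net of the vectors $b$. Replacing $b$ by a net point changes $b^T(y'-x')$ by $o(a)$. Hence (4.3) holds for all $b$ with probability tending to one.

Given $x$, the dents have likelihood ratio $R_x=\prod_y\{1+\pi(\Lambda'_y-1)\}$. Put $t=\sqrt{p-\omega}/w$, which lies in $(1,2]$ because $p\ge5$ and $\omega<1$. We have $(\sqrt{1+z}-1)^2\le\min(z^2,|z|)\le|z|^t$ for $z\ge-1$. Subadditivity of the squared Hellinger distance and (4.4) therefore give

$$
\mathbb E(\sqrt{R_x}-1)^2\le2N\pi^te^{t(t-1)(1+\eta)v\ell}=\exp\big\{[\,p-\omega-t(p-1)+t(t-1)v+O(\eta)+o(1)\,]\ell\big\}.
$$

Since $p-\omega=t^2w^2$ and $p-1=(2t-1)w^2$, the bracket equals $t(t-1)(v-w^2)+O(\eta)+o(1)$. It is negative for small $\eta$, so $\max_x\mathbb E|R_x-1|\to0$. As $\Lambda_x$ and $R_x$ are independent,

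$$
\mathbb E\Big|\frac1{|\Gamma|}\sum_x\Lambda_xR_x-1\Big|\le\max_x\mathbb E|R_x-1|+\mathbb E\Big|\frac1{|\Gamma|}\sum_x\Lambda_x-1\Big|.
$$

Because $u<p$, the last term tends to zero by (4.4) and (4.5), used with an exponent close to one. □

We turn to the upper bound. The first lemma removes the unknown design. It is a simple one-sided version of the constructions used for asymptotic equivalence in [2, 16].

LEMMA 4.2. *Let $m\in\mathcal N$ or $[m]_q\le L$. On a set of designs whose probability tends to one uniformly in $f$, one can construct from the data and auxiliary randomization two processes*

$$
Z_i(\psi)=\int\psi\,\tilde m+\epsilon_iW_i(\psi),\qquad\psi\in L^2(Q),\quad i=1,2 .
$$

*Given the design, $W_1,W_2$ are independent standard Gaussian white noises and $\tilde m$ is nonrandom. Moreover, uniformly in $m$ and $f$,*

$$
\sup_Q|\tilde m-m|=o(a^q/\ell),\qquad\epsilon_2^2\sim\sigma^2/(nf_0),\qquad\epsilon_1=\ell\epsilon_2 .
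$$

PROOF. Partition $Q$ into congruent cubes of side $a'\asymp a^{1+q/p}$. By (4.1), $n(a')^p\asymp\ell a^{-q}$, which exceeds a positive power of $n$. On each cube let $B$ be the vector of an $L^2$-orthonormal basis of the polynomials of degree at most $k$, so that $|B|\le C(a')^{-p/2}$. Let $G=\sum B(X_i)B(X_i)^T$, summed over the points in the cube. By Bernstein's inequality for the entries, with probability tending to one all cubes satisfy

$$
(1-\ell^{-1})nf_0I\le G\le2nf_1I .
$$

In particular each cube then contains $O(n(a')^p)$ points.

Given the design, the vectors of least squares coefficients on the cubes are independent and normal. Their covariances satisfy $\sigma^2G^{-1}\le\epsilon^2I$, where $\epsilon^2=\sigma^2/\{(1-\ell^{-1})nf_0\}$. Their means define a piecewise polynomial $\tilde m$. Least squares reproduces the Taylor polynomial of $m$, so the preceding bounds give $|\tilde m-m|\le C(a')^q$.

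Add independent normal vectors to raise each covariance to $\epsilon^2I$. Complete the bases to an orthonormal basis of $L^2(Q)$, and assign independent $N(0,\epsilon^2)$ coefficients to the new elements. This gives $Z(\psi)=\int\psi\tilde m+\epsilon W(\psi)$. With an independent white noise $W'$, put $Z_1=Z+\epsilon\ell W'$ and $Z_2=Z-\epsilon\ell^{-1}W'$. □

On the exceptional designs our tests accept. From now on we condition on a design that is not exceptional. Note that $\epsilon_2\asymp a^{q+p/2}\ell^{-1/2}$. The process $Z_1$ is used to fit the null model.

LEMMA 4.3. *There is an estimator $\hat m(x)=\hat\Phi(\hat\beta^Tx)$ with values in $\mathcal N$, based on $Z_1$, such that uniformly over $m\in\mathcal N$*

$$
\mathbb P_m\Big(\sup_{|x|\le3/2}|\hat m(x)-m(x)|\le a^q/\ell\Big)\to1 .
$$

PROOF. Let $I$ range over the segments of length $1/8$ in $\frac74D$, and write $F(I)$ for the average of a function $F$ over $I$. Suppose $F$ is the difference of two single-index functions, which are constant along unit vectors $e$ and $e'$, respectively. Then

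$$
F(x)=F(x+te)+F(x+t'e')-F(x+te+t'e').
$$

Averaging over $t,t'\in[0,\frac18]$ yields

$$
(4.6)\qquad\sup_{|x|\le3/2}|F(x)|\le3\sup_I|F(I)| .
$$

Take a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,k$. Rescale it to bandwidth $a''=a^{1+1/p}$, and let $\psi_I$ be its convolution with the uniform distribution on $I$. Then $\|\psi_I\|_1\le C$ and $\|\psi_I\|_\infty\le C(a'')^{1-p}$, so $\|\psi_I\|_2^2\le C(a'')^{1-p}$. Also $\int\psi_I\tilde m=m(I)+o(a^q/\ell)$.

As an element of $L^2$, $\psi_I$ is Lipschitz in the endpoints of $I$ with constant at most $n^C$. Dudley's entropy bound ([11], Section 2.3) gives

$$
\mathbb E\sup_I|\epsilon_1W_1(\psi_I)|\le C\epsilon_1(a'')^{(1-p)/2}\sqrt\ell\le C\ell a^{q+1/(2p)}=o(a^q/\ell).
$$

Let $\hat m$ minimize $\sup_I|Z_1(\psi_I)-\hat m(I)|$ over a finite $n^{-1}$-net of $\mathcal N$ in the uniform norm on $Q$. For $m\in\mathcal N$ it follows that $\sup_I|\hat m(I)-m(I)|=o_{\mathbb P}(a^q/\ell)$. Now apply (4.6). □

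We condition on $Z_1$ as well, and rotate the coordinates so that $\hat\beta$ is the first unit vector. Thus $\hat m$ depends only on $x_1$. Under the null hypothesis we may assume the event of Lemma 4.3. Under the alternative we only use that $\hat m\in\mathcal N$.

For a bounded kernel $K$ with compact support and $|x|\le5/4$, put

$$
K_{u,x}=K\big((\cdot-x)/a_u\big),\qquad S_u(x)=\frac{Z_2(K_{u,x})-\int K_{u,x}\hat m}{\epsilon_2\|K_{u,x}\|_2}.
$$

These variables are normal with variance one, and are independent when the kernels have disjoint supports. Under the null hypothesis their means are $O(\ell^{-1/2})$. The next lemma supplies the kernel for the case $\omega=1$.

LEMMA 4.4. *For every $\mathcal E'<\mathcal E$ there are $R\ge1$ and a radial function $K$, Hölder continuous on $RD$ and zero outside, such that $\|K\|_2^2\ge\mathcal E'$ and*

$$
\int K\psi\ge\|K\|_2^2\qquad\text{whenever }\psi(0)\ge1\text{ and }[\psi]_q\le1\text{ on }RD .
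$$

PROOF. These $\psi$ form a convex, rotation invariant subset of $L^2(RD)$. It is closed by (4.2) and the Arzelà–Ascoli theorem. Its unique element $K$ of least norm is radial and satisfies the displayed inequality.

We have $\|K\|_2^2\le\mathcal E$, so by (4.2) the derivatives of $K$ up to order $k$ are bounded uniformly in $R$. Let $0\le\chi\le1$ be smooth and supported in the interior of $D$, with $\chi(0)=1$. By Leibniz's rule, $[\chi(\cdot/R)K]_q\le1+CR^{-\gamma}$ on $\mathbb R^p$. After division by $K(0)\ge1$ and a dilation by $1+o(1)$, this function competes in the definition of $\mathcal E$. Hence $\mathcal E\le(1+o(1))\|K\|_2^2$ as $R\to\infty$. □

PROOF OF THEOREM 2.2 FOR $\omega=1$. Here $d^*=p-\frac12$. Choose $d'$ and $K$ with $p-\frac12<d'<d\|K\|_2^2/\mathcal E$. Reject if

$$
(4.7)\qquad\sup\{S_d(x)-S_d(y):x,y\in D,\ x_1=y_1\}>\sqrt{8d'\ell}.
$$

Let $m\in\mathcal A(\rho_n(d))$. By (2.1) there are $x,y\in D$ with $x_1=y_1$ and $m(x)-m(y)\ge2\rho_n(d)$. The function $\hat m$ cancels in $S_d(x)-S_d(y)$. Apply Lemma 4.4 to

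$$
\psi(z)=\frac{m(x+a_dz)-m(y+a_dz)}{2\rho_n(d)}.
$$

By (4.1), the mean of $S_d(x)-S_d(y)$ is at least $(1-o(1))(8d\ell\|K\|_2^2/\mathcal E)^{1/2}$. Its variance is at most 4, so the power tends to one.

For the level, note that the correlation of $S_d(x)$ and $S_d(y)$ depends only on $|x-y|$. It is at least $-1/p$, as one sees by expanding the squared norm of the sum of the kernels centered at the $p+1$ vertices of a regular simplex.

Cover the pairs in (4.7) by $O(a^{1-2p})$ products of two cubes of side $a$. On all but $O(a^{-p})$ of these products the supports are disjoint and the difference has variance 2. On the others its variance is at most $2+2/p$. We have $\|K(\cdot-z)-K\|_2\le C|z|^c$, so by Dudley's bound the expected supremum over one product is $O(1)$. Gaussian concentration of suprema ([11], Section 2.5) bounds the rejection probability by

$$
e^{O(\sqrt\ell)}\Big\{e^{(2p-1-2d')\ell}+e^{\{p-2d'p/(p+1)\}\ell}\Big\}.
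$$

This tends to zero because $2d'>2p-1\ge p+1$. □

It remains to treat $\omega<1$, that is, $q=\omega\bar\lambda<\bar\lambda\le1$. Take $K(z)=(1-|z|^q)_+$, so that $\|K\|_2^2=\mathcal E$. Fix $\eta$ with $0<5\eta<2\{d^\tau-(d^*)^\tau\}$. Let $\mathcal U$ be the finite set of $u>0$ for which $u^\tau$ is a multiple of $\eta$ not exceeding $p^\tau+\eta$. Its largest element exceeds $p$.

A *site* is a point of $(a/\ell)\mathbb Z^p\cap\frac54D$. For integers $j\ge0$ with $T_j=2^ja^{1-\omega}\le5$, a *plate of level $j$* is a translate of

$$
[0,2^{j+1}a]\times[0,2T_j]^{p-1}
$$

by a point of $2^ja\mathbb Z\times T_j\mathbb Z^{p-1}$. There are $O(\ell)$ levels, and each site lies in boundedly many plates of each level. A plate of level $j$ contains at most $C\ell^pe^{\delta_j\ell}$ sites, where

$$
\delta_j=(p-1)\omega+pj\ell^{-1}\ln2 .
$$

The test rejects if, for some $u,v\in\mathcal U$ and some $j$, one of the following occurs.

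(R1) $S_u(x)^2>2p\ell+2\sqrt\ell$ at some site.

(R2) $S_u(x)^2+S_v(y)^2>2(p+\delta_j)\ell+2\sqrt\ell$ at two sites of one plate of level $j$ whose kernels have disjoint supports.

(R3) $S_v(y)^2>2\delta_j\ell+2\sqrt\ell$ at $\lceil\ell\rceil$ sites of one plate of level $j$ whose kernels have disjoint supports.

To study the power, put $h=(m-\hat m)/(La^q)$. Call a site a *$u$-peak* if $h\ge u^\tau+\eta$ there, and a *$v$-dent* if $h\le-v^\tau-\eta$. Since $\bar\lambda>q$, under the alternative

$$
(4.8)\qquad|h(x)-h(z)|\le(|x-z|/a)^q+o(1)\qquad\text{for }|x-z|\le Ca .
$$

For a $u$-peak $x$ this gives $h\ge u^\tau K_{u,x}+\eta/2$ on the support of $K_{u,x}$. The analogous statement holds for dents. Hence the kernels of a peak and a dent have disjoint supports, and by (4.1)

$$
(4.9)\qquad\mathbb ES_u(x)\ge(1-o(1))\sqrt{2u\ell},\qquad\mathbb ES_v(y)\le-(1-o(1))\sqrt{2v\ell}
$$

at all $u$-peaks $x$ and $v$-dents $y$. The following lemma extracts a regular pattern from an arbitrary alternative.

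LEMMA 4.5. *Let $m\in\mathcal A(\rho_n(d))$, and suppose $|h|\le p^\tau+2\eta$ at all sites. Then there are $u,v\in\mathcal U$ with $M(u,v)>d^*$, a level $j$ and positive integers with*

$$
N_0N_1N_2\ge2^j\ell^{-C}
$$

*for which the following holds. One can select $N_0$ plates of level $j$, and in each of them $N_1$ $u$-peaks and $N_2$ $v$-dents, so that the kernels of all selected sites have pairwise disjoint supports.*

PROOF. Let $|b|\le a^\omega/\ell$. By (2.1) there are $x,y\in D$ with $x_1-y_1+b^T(x'-y')=0$ and $m(x)-m(y)\ge2\rho_n(d)$. For these points

$$
|\hat m(x)-\hat m(y)|\le C(a^\omega/\ell)^{\bar\lambda}=o(a^q).
$$

Moving to the nearest sites and using (4.8), we obtain sites with

$$
(4.10)\qquad h(x)-h(y)\ge2d^\tau-\eta,\qquad|x_1-y_1+b^T(x'-y')|\le a/2 .
$$

Since $2(d^*)^\tau\ge2d_2^\tau\ge p^\tau$, both $h(x)$ and $-h(y)$ lie in $[2\eta,p^\tau+2\eta]$. Rounding down, we find $u,v\in\mathcal U$ such that $x$ is a $u$-peak, $y$ is a $v$-dent and

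$$
u^\tau+v^\tau\ge2d^\tau-5\eta>2(d^*)^\tau .
$$

Let $j$ be the least level with $|x'-y'|\le T_j$. Then $|x_1-y_1|\le2^ja$, so $x$ and $y$ lie in a common plate of level $j$.

If $j\ge1$, a given pair satisfies (4.10) only for $b$ in a slab of width $2a/T_j=2^{1-j}a^\omega$. This slab covers at most a fraction $C\ell2^{-j}$ of the ball $|b|\le a^\omega/\ell$. For $j=0$ the same bound on the fraction is trivial. The whole ball is covered, and there are $O(\ell)$ triples $(u,v,j)$. Hence some triple has at least $c2^j\ell^{-2}$ distinct pairs.

For this triple, sort the plates by the dyadic orders of their numbers of $u$-peaks and $v$-dents. One of the $O(\ell^2)$ groups contains at least $c2^j\ell^{-4}$ pairs. Each plate is within distance $Ca$ of boundedly many plates of its level, and each site is within distance $Ca$ of $O(\ell^p)$ sites. Greedy selection of separated plates, and then of separated peaks and separated dents within them, loses at most a further factor $C\ell^{2p}$. □

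The last lemma shows that a pattern which escapes (R1)–(R3) is no better than a dipole or a star.

LEMMA 4.6. *Let $u\ge v>0$ and $\xi,\zeta\ge0$ satisfy $\xi^2+\zeta^2\le1-\omega$ and $\sqrt u+\xi\le\sqrt p$. Suppose that at least one of the following holds:*

(a) $(\sqrt u+\xi)^2+v\le2d_1+p\xi^2$;

(b) $(\sqrt v+\zeta)^2\le(p-1)\omega+p(\xi^2+\zeta^2)$.

*Then $M(u,v)\le d^*$.*

PROOF. Put $r=1-\omega$. We first show that, for $z\ge0$ and any $\xi,\zeta\in[0,\sqrt p-z]$,

$$
(4.11)\qquad(z+\xi)^2+(z+\zeta)^2\le2d_1+p(\xi^2+\zeta^2)\quad\Longrightarrow\quad z^2\le d^* .
$$

We may assume $z^2>d_1$, so that $z^2>p/2$. Put $t_0=\sqrt p-z$ and $H=2(p-d_1)=\omega+pr$. The function $\chi(t)=(p-1)t^2-2zt$ is convex and vanishes at zero. The premise of (4.11) therefore gives

$$
0<2(z^2-d_1)\le\chi(\xi)+\chi(\zeta)\le2\max\{0,\chi(t_0)\}.
$$

As $\chi(t_0)=pt_0^2-(p-z^2)$, this means $H\le2pt_0^2$. Hence

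$$
p-z^2=t_0(\sqrt p+z)\ge(1+2^{-1/2})\sqrt{H/2}>1.2\sqrt H .
$$

On the other hand, $d_2\ge\sqrt p\,w$ and $p-\sqrt{p(p-\omega)}\le0.6\,\omega$. By the Cauchy–Schwarz inequality,

$$
p-d_2\le0.6\,\omega+\sqrt{pr}\le\sqrt{1.36H}<1.2\sqrt H .
$$

So $z^2<d_2$, and (4.11) is proved.

Suppose (a) holds. Put $z^2=(u+v)/2$, so that $M(u,v)\le z^2\le u$. The premise of (4.11) holds with $\zeta$ replaced by 0, and the assertion follows.

Suppose (b) holds. The resulting upper bound for $\sqrt v$ is convex in $\zeta$. So (b) also holds with $\zeta=0$ or with $\zeta=\sqrt{r-\xi^2}$. In the first case (a) follows. In the second,

$$
\sqrt u\le A(\xi):=\sqrt p-\xi,\qquad\sqrt v\le B(\xi):=\sqrt{p-\omega}-\sqrt{r-\xi^2}.
$$

Here $A$ decreases, $B$ increases and $B(0)<A(0)$. Let $\xi_*$ be the largest point of $[0,\sqrt r]$ at which $B\le A$. If $\xi>\xi_*$, then $\sqrt v\le\sqrt u\le A(\xi_*)=B(\xi_*)$. It therefore suffices to prove $M(A^2,B^2)\le d^*$ on $[0,\xi_*]$.

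At $0$ the value is $d_2$. If $\xi_*=\sqrt r$, the pair $(A^2,B^2)$ at $\xi_*$ satisfies (a) with equality. Otherwise $A=B=z$ at $\xi_*$, and the premise of (4.11) holds with equality for $\xi_*$ and $\sqrt{r-\xi_*^2}$. So the bound holds at both endpoints.

Finally, $F=A^{2\tau}+B^{2\tau}$ has no interior maximum. Write $\xi=\sqrt r\sin\phi$ and $\zeta=\sqrt r\cos\phi$. At a critical point, $A^{2\tau-1}=\mu\xi$ and $B^{2\tau-1}=\mu\zeta$ for some $\mu>0$. There

$$
\frac{d^2F}{d\phi^2}=2\tau\mu\Big\{r-(1-2\tau)\,\xi\zeta\Big(\frac\zeta A+\frac\xi B\Big)\Big\}.
$$

Since $\xi+\zeta\le\sqrt{2r}\le\sqrt{p-\omega}$, we have $\zeta\le A$ and $\xi\le B$. Also $2\xi\zeta\le r$ and $0<2\tau<1$. The second derivative is thus positive. □

PROOF OF THEOREM 2.2 FOR $\omega<1$. Under the null hypothesis the means of the statistics are $O(\ell^{-1/2})$. So for $t=O(\ell)$, one square or a sum of two independent squares exceeds $2t$ with probability at most $Ce^{-t}$. There are at most $C\ell^pe^{p\ell}$ sites. By union bounds, (R1) and (R2) have probability at most $\ell^Ce^{-\sqrt\ell}$, and (R3) has probability at most $e^{C\ell}(C\ell^pe^{-\sqrt\ell})^{\ell}$. Hence the level tends to zero.

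For the power, take any sequence of alternatives, nonexceptional designs and fits $\hat m$. It suffices to find a subsequence along which the conditional rejection probability tends to one.

If $|h|>p^\tau+2\eta$ at some site, that site is a peak or dent for the largest element of $\mathcal U$. By (4.9), (R1) then occurs with probability tending to one. Otherwise Lemma 4.5 applies. Pass to a subsequence along which $u$ and $v$ are constant and

$$
j\ell^{-1}\ln2\to\kappa\le1-\omega,\qquad\ell^{-1}\ln N_i\to\nu_i,\qquad\nu_0+\nu_1+\nu_2\ge\kappa .
$$

By discarding some of the selected plates and sites, we may assume $\nu_0+\nu_1+\nu_2=\kappa$. The test treats both signs alike, so we may also assume $u\ge v$. Put $\xi=\sqrt{\nu_0+\nu_1}$ and $\zeta=\sqrt{\nu_2}$. Then

$$
\delta_j\to(p-1)\omega+p(\xi^2+\zeta^2).
$$

Among $e^{(\nu+o(1))\ell}$ independent standard normal variables, the largest equals $(\sqrt\nu+o_{\mathbb P}(1))\sqrt{2\ell}$. If $\nu>0$, the same holds for the $\lceil\ell\rceil$th largest. By (4.9), the largest statistic at a selected peak is therefore at least $(\sqrt u+\xi-o_{\mathbb P}(1))\sqrt{2\ell}$.

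Since $M(u,v)>d^*$, Lemma 4.6 leaves three possibilities. In each, the stated event has probability tending to one.

1. $\sqrt u+\xi>\sqrt p$. Then the largest peak statistic triggers (R1).
2. $\zeta=0$ and (a) fails. Pair the peak having the largest statistic with the first selected dent in its plate. The dent statistics are independent of the peak statistics, so this one is at most $-(\sqrt v-o_{\mathbb P}(1))\sqrt{2\ell}$. As $p+\delta_j\to2d_1+p\xi^2$, the pair triggers (R2).
3. $\zeta>0$ and (b) fails. In the first selected plate, $\lceil\ell\rceil$ dent statistics are at most $-(\sqrt v+\zeta-o_{\mathbb P}(1))\sqrt{2\ell}$. They trigger (R3).

This proves the theorem. □
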